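# The worst-case size of weight-independent ε-dominating sets for semi-desirable facilities on networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many candidate sites are needed to locate semi-desirable facilities within accuracy ε, when the sites must serve for all demands and all population weights. For a network with $m$ edges and $n$ repelling points, Carrizosa and Conde constructed such a set with $O(mn/\varepsilon)$ points. We assume that the utilities, and the total demand times the length of any edge, are at most one, and that the aggregating function is monotone, quasiconvex and Lipschitz. The worst-case size is then
$$\Theta\big(mn\,\varepsilon^{-1+2^{-n}}\big),$$
with absolute constants, for all $m,n$ and all ε below an absolute threshold. The lower bound holds for one facility, the Euclidean norm and either the linear or the fractional objective. With unbounded demands and general gauges, the order $mn/\varepsilon$ cannot be improved for any $n$.

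*Keywords:* Location; Semi-desirable facilities; Finite dominating sets; Polytope approximation

## 1. The model

A semi-desirable facility should be close to the users it serves and far from the individuals it disturbs, see [6] for a review. When the facility may be placed anywhere on a network, the usual first step, which goes back to Hakimi [10], is to replace the network by a finite list of candidate sites [12]. The length of this list governs the size of the integer program to be solved afterwards.

We work with the model of Carrizosa and Conde [5]. Facilities $F_1,\dots,F_p$ are placed at points $x^1,\dots,x^p$ of a connected plane network $G=(N,E)$ with $m$ straight edges and shortest-path metric $d_G$. Users $a\in A\subseteq N$ have demands $\omega_a$, and $F_k$ has capacity $c_k$, the total capacity being sufficient. The transportation cost is
$$\mathrm{TC}=\min\Big\{\sum_{a,k}\omega_a d_G(a,x^k)y_{ak}:\ \sum_k y_{ak}=1\ \ \forall a,\ \ \sum_a\omega_a y_{ak}\le c_k\ \ \forall k,\ \ y\ge0\Big\}.$$
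A set $R$ of $n$ repelling points in the plane defines the environmental utility
$$\mathrm{EU}=\sum_{r\in R}u_r\sum_k\Phi_k(\|r-x^k\|_r),$$
where the weights $u_r\ge 0$ add up to one, each $\|\cdot\|_r$ is a finite gauge, and each $\Phi_k$ is non-decreasing and upper-semi-continuous. One maximizes an aggregating function $\mathrm{AF}(\mathrm{TC},\mathrm{EU})$.

We assume that each $\Phi_k$ takes values in $[0,1]$ and, except in Section 5, that
$$\Big(\sum_{a\in A}\omega_a\Big)\cdot\max_{e\in E}\ \mathrm{length}(e)\le 1. \tag{1}$$
If a bound on the total demand is known, this amounts to a choice of units.

We call AF *admissible with constant $L$* if, on a product of intervals containing all attainable pairs $(\mathrm{TC},\mathrm{EU})$, it is quasiconvex, non-increasing in TC, non-decreasing in EU, and $L$-Lipschitz for the maximum norm. Thus $\mathrm{EU}-\mathrm{TC}$ is admissible with $L=2$. If $\mathrm{TC}\ge c_0>0$ throughout, $\mathrm{EU}/\mathrm{TC}$ is admissible with $L=1/c_0+p/c_0^2$.

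Fix $G$, $R$, the gauges and a utility Φ. A finite set $S\subset G$ is *ε-dominating* if the following holds for every choice of the remaining data satisfying these assumptions: any facility with utility Φ can be moved from any position to a point of $S$, the other facilities staying fixed, with a loss of at most $L\varepsilon$ in AF. Restricting every facility to such a set therefore costs at most $Lp\varepsilon$. Let $\mathrm{DS}(m,n,\varepsilon)$ be the size of a smallest ε-dominating set, in the worst case over $G$, $R$, the gauges and Φ.

In [5, Section 5], Φ is replaced by a step function with $O(1/\varepsilon)$ jumps. This yields $O(mn/\varepsilon)$ candidates, independent of demands and weights, and it needs neither (1) nor Lipschitz continuity in TC. Remark 5.1 of [5] stresses the need for fewer breakpoints, and obtains $O(1/\sqrt\varepsilon)$ of them for convex Φ by sandwich approximation [4,13].

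On each edge, the problem is one of approximating all weighted sums of $n+1$ criteria, as in [8,11], and hence of approximating a convex hull in $\mathbb R^{n+1}$. For fixed $n$, the classical bounds [3,9] are of order $\varepsilon^{-n/2}$, and their area- and volume-sensitive refinements [1,2] have the same exponent. This improves on $1/\varepsilon$ only for $n=1$.

We prove that there are absolute constants $c,C>0$ such that
$$c\,mn\,\varepsilon^{-1+2^{-n}}\ \le\ \mathrm{DS}(m,n,\varepsilon)\ \le\ C\,mn\,\varepsilon^{-1+2^{-n}}\qquad(m,n\ge1,\ \ 0<\varepsilon\le2^{-22}). \tag{2}$$
The exponent of $1/\varepsilon$ is thus $1/2,\ 3/4,\ 7/8,\dots$ for one, two, three, … repelling points.

The paper is organized as follows. Section 2 gives a bound for convex hulls of curves, with a constant independent of the dimension. The upper bound in (2) is derived from it in Section 3, and the lower bound is proved in Section 4. Section 5 examines what happens without (1).

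## 2. Convex hulls of polygonal curves

In this section $|\cdot|$ is the Euclidean norm in a space of arbitrary dimension. We first bound the volume of a set that looks almost flat from each of its points. Put
$$\nu_j=2(j+3)^j,\qquad \delta_j=\frac1{8j\,\nu_j^{\,j}}\quad(j\ge1),\qquad \delta_0=\tfrac12 .$$

**Lemma 2.1.** *Let $j\ge1$, and let $\sigma_i$ be finitely many pairwise disjoint $j$-simplices, parallel to $j$-dimensional subspaces $T_i$. Suppose that their union $Y$ has diameter at most $1$ and that*
$$\operatorname{dist}(w'-w,T_i)\le\delta_j|w'-w|\qquad\forall i,\ w\in\sigma_i,\ w'\in Y. \tag{3}$$
*Then $\sum_i\operatorname{vol}_j(\sigma_i)\le2^j$.*

**Proof.** Write $\nu=\nu_j$ and $\delta=\delta_j$. For compact $Z\subseteq Y$ let $\mu(Z)=\sum_i\operatorname{vol}_j(Z\cap\sigma_i)$. Let Γ be the least constant such that $\mu(Z)\le\Gamma(\operatorname{diam}Z)^j$ for all such $Z$. It is finite, being at most the number of simplices.

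Take $Z$ of diameter $\rho>0$ and a point $z_0\in Z$. For $l=1,\dots,j$, let $z_l\in Z$ be farthest from $\operatorname{aff}\{z_0,\dots,z_{l-1}\}$, at distance $h_l$. Then $h_1\ge\dots\ge h_j$. We distinguish two cases.

*Case $h_j\le\rho/\nu$.* The set $Z$ lies within $\rho/\nu$ of a flat of dimension at most $j-1$. Its projection on that flat is covered by $\nu^{j-1}$ cubes of side $\rho/\nu$. The part of $Z$ over each cube has diameter at most $\sqrt{j+3}\,\rho/\nu$. Hence
$$\mu(Z)\le\Gamma\rho^j(j+3)^{j/2}/\nu\le\Gamma\rho^j/2 .$$

*Case $h_j>\rho/\nu$.* The vectors $z_l-z_0$ span a $j$-dimensional subspace $T$, and their parallelepiped has volume at least $(\rho/\nu)^j$. By Cramer's rule, a unit vector of $T$ has coordinates of absolute value at most $\nu^j/\rho$ in this basis.

Suppose that $\sigma_i$ meets $Z$ at $w$. Applying (3) to $z_l-w$ and $z_0-w$ gives $\operatorname{dist}(z_l-z_0,T_i)\le2\delta\rho$. Every unit vector of $T$ is therefore within $2j\delta\nu^j=1/4$ of $T_i$. Since the two dimensions are equal, every unit vector of $T_i$ is also within $1/4$ of $T$.

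By (3), every chord $v$ of $Z$ then satisfies $\operatorname{dist}(v,T)\le(\delta+\frac14)|v|$, so the orthogonal projection on $T$ is injective on $Z$. On each such $T_i$ it shrinks lengths by a factor of at most 2. The image of $Z$ lies in a cube of side ρ, whence $\mu(Z)\le2^j\rho^j$.

Thus $\Gamma\le\max\{\Gamma/2,\,2^j\}$, and so $\Gamma\le2^j$. □

Let $X$ be a finite set, let $U$ be a compact convex set of vectors, and put $h(w)=\max_{x\in X}\langle w,x\rangle$. We use a greedy rule of the same kind as the chord algorithm [7,13]: as long as, for some $w\in U$, no selected point has value at least $h(w)-\varepsilon$, select a maximizer of $\langle w,\cdot\rangle$ over $X$.

**Proposition 2.1.** *Suppose that $X$ lies on a polygonal curve of length at most $\Lambda\varepsilon$, where $\Lambda\ge1$, and that $U$ has dimension $d$ and diameter at most $1$. Then the greedy rule stops with a set $S\subseteq X$ such that*
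$$\max_{x\in S}\langle w,x\rangle\ge h(w)-\varepsilon\quad\forall w\in U,\qquad |S|\le C_0\,\Lambda^{1-2^{-d}},$$
*where $C_0$ is an absolute constant.*

**Proof.** Only the cardinality needs proof. Rescale $X$ so that $\varepsilon=1$. Let $x_i$ be the point selected at step $i$, for the vector $w_i$. As is common in polytope approximation, e.g., [1], we charge the selected points to disjoint regions of the dual space. Here the dimension of the region will depend on the point.

*Step 1: the regions.* Define the convex function
$$\psi_i(w)=\max\Big\{h(w),\ 1+\max_{k<i}\langle w,x_k\rangle\Big\}-\langle w,x_i\rangle ,$$
the second entry being absent for $i=1$. By the greedy rule, $\psi_i(w_i)=0$. Put
$$U_i=\{w\in U:\psi_i(w)\le\tfrac12\},\qquad U_i'=\tfrac12(w_i+U_i).$$
By convexity, $\psi_i\le1/4$ on $U_i'$.

Let $i\ne k$, $w\in U_i'$, $w'\in U_k'$, and put $D=\langle w'-w,x_k-x_i\rangle$. If $k<i$, then $\langle w,x_i-x_k\rangle\ge3/4$ and $\langle w',x_k-x_i\rangle\ge-1/4$, so $D\ge1/2$. By symmetry this also holds for $k>i$. In particular, the sets $U_i'$ are pairwise disjoint. Moreover,
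$$\psi_i(w')\le h(w')+1-\langle w',x_i\rangle\le\langle w',x_k-x_i\rangle+\tfrac54\le D+\tfrac32\le4D .$$
Convexity of $\psi_i$ now yields
$$w+\frac{w'-w}{16D}\in U_i . \tag{4}$$

*Step 2: types.* Put $T_{i,0}=\{0\}$. For $l=1,\dots,d+1$, let $w_{i,l}\in U_i$ be farthest from $w_i+T_{i,l-1}$, at distance $b_{i,l}$, and let $T_{i,l}$ be spanned by $T_{i,l-1}$ and $w_{i,l}-w_i$. Then $b_{i,d+1}=0$.

Fix positive thresholds $\beta_1,\dots,\beta_{d+1}$, and put $V_j=\beta_1\cdots\beta_j$, $V_0=1$. The *type* of $i$ is the least $j\in\{0,\dots,d\}$ with $b_{i,j+1}<\beta_{j+1}$. If $i$ has type $j$, the simplex $\sigma_i$ with vertices $w_i$ and $\frac12(w_i+w_{i,l})$, $1\le l\le j$, lies in $U'_i$ and has $j$-volume at least $V_j/(2^jj!)$.

Let $i\ne k$ both have type $j$, with $x_i,x_k$ on an arc of length at most $s_j=\delta_j/(16\beta_{j+1})$. Take $w\in\sigma_i$ and $w'\in\sigma_k$. The point $w$ lies in the flat $w_i+T_{i,j}$, and all of $U_i$ lies within $\beta_{j+1}$ of this flat. By (4),
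$$\operatorname{dist}(w'-w,T_{i,j})\le16D\beta_{j+1}\le\delta_j|w'-w| .$$
For $j=0$ this is impossible, because $w\neq w'$. For $j\ge1$ it is condition (3). In both cases the arc carries at most $4^jj!/V_j$ points of type $j$. Since $1+\Lambda/s_j$ such arcs suffice to cover the curve,
$$|S|\le\sum_{j=0}^d\Big(1+\frac{16\Lambda\beta_{j+1}}{\delta_j}\Big)\frac{4^jj!}{V_j}. \tag{5}$$

*Step 3: the thresholds.* Let $\gamma_j=\delta_j/(16\cdot8^jj!)<1$. As $\log(1/\gamma_j)$ grows polynomially in $j$, the absolute constant $\kappa=\prod_{j\ge0}\gamma_j^{2^{-j-1}}$ is positive. Choose
$$\eta=\frac8\kappa\,\Lambda^{-2^{-d}},\qquad\beta_{j+1}=\eta\gamma_jV_j .$$
Then $\eta V_{j+1}=\gamma_j(\eta V_j)^2$, so $\eta V_j\ge(\kappa\eta)^{2^j}$. For $j\le d$ this gives $1/V_j\le\eta\Lambda\,8^{-2^j}$. Since $8^jj!\le8^{2^j}$, the $j$th term of (5) satisfies
$$\frac{4^jj!}{V_j}+2^{-j}\eta\Lambda\le2^{1-j}\eta\Lambda .$$
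Hence $|S|\le4\eta\Lambda$, and we may take $C_0=32/\kappa$. □

## 3. The general case – an upper bound

We now thin out a discretization of the kind used in [5].

**Proposition 3.1.** *For all $m,n\ge1$ and $0<\varepsilon\le1$,*
$$\mathrm{DS}(m,n,\varepsilon)\le2C_0\,m\,(12n/\varepsilon)^{1-2^{-n}} .$$

**Proof.** Parameterize an edge $e$ affinely as $x(t)$, $t\in[0,1]$, and put $g_r(t)=\Phi(\|r-x(t)\|_r)$. Each $g_r$ is upper-semi-continuous. It is first non-increasing and then non-decreasing, so its total variation is at most 2.

For an integer $1\le l\le2/\varepsilon$, the set $\{t:g_r(t)\ge l\varepsilon/2\}$ is closed, and its complement in $[0,1]$ is an interval. Let $B_e$ consist of the boundary points of all these sets, together with a grid of mesh at most $\varepsilon/2$ containing 0 and 1. Then $|B_e|=O(n/\varepsilon)$. If $t'\in B_e$ is nearest to $t$, each of these sets that contains $t$ also contains $t'$. Hence
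$$|t'-t|\le\varepsilon/2,\qquad g_r(t')\ge g_r(t)-\varepsilon/2\quad\forall r. \tag{6}$$

The points $X(t)=(t,(g_r(t))_{r\in R})$, $t\in B_e$, lie on a polygonal curve of length at most $2n+1\le 3n$. Consider the two $n$-dimensional simplices
$$U^\pm=\Big\{(\pm v_0,v):\ v_0\ge0,\ v\ge0,\ v_0+\sum_r v_r=1\Big\}.$$
Apply Proposition 2.1 to $\frac12U^+$ and to $\frac12U^-$, with tolerance $\varepsilon/4$ and $\Lambda=12n/\varepsilon$. This gives $S_e\subseteq B_e$, with at most $2C_0\Lambda^{1-2^{-n}}$ points, such that
$$\max_{s\in S_e}\langle w,X(s)-X(t')\rangle\ge-\varepsilon/2\qquad\forall t'\in B_e,\ w\in U^+\cup U^- .$$
By homogeneity, the inequality extends to the convex set $\Pi=\{(v_0,v):v\ge0,\ |v_0|+\sum_r v_r\le1\}$.

We pass from weighted sums to convex combinations, as in [8]. By the minimax theorem, for each $t'\in B_e$ there is a probability vector μ on $S_e$ with $\langle w,\sum_s\mu_sX(s)-X(t')\rangle\ge-\varepsilon/2$ for all $w\in\Pi$. Testing this on the vertices of Π and using (6), we obtain, for every $t\in[0,1]$, a probability vector μ with
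$$\Big|\sum_s\mu_ss-t\Big|\le\varepsilon,\qquad\sum_s\mu_sg_r(s)\ge g_r(t)-\varepsilon\quad\forall r. \tag{7}$$

Now fix the remaining data and all facilities but one, which moves along $e$. As a minimum of affine functions, $\mathrm{TC}(t)$ is concave. By (1) it is 1-Lipschitz. So (7) gives
$$\sum_s\mu_s\mathrm{TC}(s)\le\mathrm{TC}\Big(\sum_s\mu_ss\Big)\le\mathrm{TC}(t)+\varepsilon,\qquad\sum_s\mu_s\mathrm{EU}(s)\ge\mathrm{EU}(t)-\varepsilon .$$
By quasiconvexity, and then by monotonicity and Lipschitz continuity,
$$\max_{s\in S_e}\mathrm{AF}(\mathrm{TC}(s),\mathrm{EU}(s))\ge\mathrm{AF}\Big(\sum_s\mu_s\mathrm{TC}(s),\sum_s\mu_s\mathrm{EU}(s)\Big)\ge\mathrm{AF}(\mathrm{TC}(t),\mathrm{EU}(t))-L\varepsilon .$$
The points selected on the $m$ edges thus form an ε-dominating set. □

**Remark 3.1.** Once $B_e$ and the values of the $g_r$ on it are known, a greedy step needs at most $|B_e|$ linear programs, one for each possible next point. The set $S_e$ is therefore found by solving a number of linear programs polynomial in $n$ and $1/\varepsilon$.

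## 4. The linear and fractional cases – a lower bound

We first work on the segment $[0,1]$ of the horizontal axis, whose points we identify with their abscissae. The candidate sites will be the states of a counter with $n$ digits, and the weights and demands will single out any prescribed state. Shifted copies of one utility function will drive $\lfloor n/2\rfloor$ such counters.

**Lemma 4.1.** *Let $n\ge1$ and $0<\alpha\le2^{-7}$. There exist a set $R$ of $n$ points on the axis, a continuous non-decreasing $\Phi:[0,\infty)\to[\frac14,\frac38]$, and at least $2^{-14}n\,\alpha^{-1+2^{-n}}$ pairs $(u,\lambda)$, where $u$ is a weight vector and $|\lambda|\le2^{-8}$, with the following property. Writing $H(t)=\sum_ru_r\Phi(|r-t|)+\lambda t$, the sets*
$$I(u,\lambda)=\Big\{t\in[0,1]:H(t)>\max_{[0,1]}H-2^{-13}\alpha\Big\}$$
*are pairwise disjoint.*

**Proof.** For $n=1$, take $R=\{0\}$ and $\Phi(t)=\frac14+(2t-t^2)/512$ on $[0,1]$, constant afterwards. For each multiple $t^*\in[0,1]$ of $\sqrt\alpha$, take $\lambda=(2t^*-2)/512$. Then $H(t)=\text{const}-(t-t^*)^2/512$, and the claim follows. From now on let $n\ge2$ and $q=\lfloor n/2\rfloor$.

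*Step 1: the counter.* Put $\theta_j=2^{-3j-4}$ and $Q_n=1$. For $j=n,\dots,1$ define
$$K_j=\max\Big\{1,\Big\lfloor\sqrt{\theta_j/(\alpha Q_j)}\Big\rfloor\Big\},\qquad Q_{j-1}=K_jQ_j,\qquad a_j=2^{j+1}Q_{j-1}.$$
Then $\alpha Q_{j-1}\ge(2^{-3j-6}\alpha Q_j)^{1/2}$. Since $\sum_{j\ge1}(3j+6)2^{-j}=12$, iteration gives
$$Q_0\ge2^{-12}\alpha^{-1+2^{-n}}. \tag{8}$$
Moreover, either $K_j=1$ or $\alpha K_jQ_{j-1}\le\theta_j$. Hence
$$\alpha(K_j-1)a_j\le4^{-j}/8,\qquad\alpha K_n^2\le2^{-7}. \tag{9}$$

A *state* is an integer vector $i=(i_1,\dots,i_n)$ with $0\le i_j<K_j$. List the $Q_0$ states lexicographically, with $i_n$ the most significant digit. Let $\rho_j\in\{0,\dots,Q_{j-1}-1\}$ be the rank of $(i_j,\dots,i_n)$, so that $\rho_j=i_j+K_j\rho_{j+1}$ with $\rho_{n+1}=0$. Define the following functions of the state:
$$z=\sum_{j=1}^n2^{-j}\frac{\rho_j}{Q_{j-1}}\in[0,1),\qquad\xi_j=\frac{i_j}{a_j}\ \ (j<n),\qquad y=(i_1,\dots,i_{n-1},2K_nz).$$
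If two states differ only in $i_n$, their values of $z$ differ by at least $(1-2^{-n})/K_n$. Therefore
$$|y(i)-y(i')|\ge1\qquad\text{whenever } i\ne i'. \tag{10}$$

Let Δ denote the increment from a state to the next one. In such a step some digit $i_l$ grows by one, the lower digits are reset to zero, and each of $\rho_1,\dots,\rho_l$ grows by one. For $j>l$ we have $\Delta\xi_j=0$. For $j=l<n$ we have $\Delta\xi_j=2^{-j-1}/Q_{j-1}$. For $j<l$ we have $|\Delta\xi_j|<2^{-j-1}/Q_j$. Comparing with the $j$th and $(j+1)$st terms of $z$ gives
$$|\Delta\xi_j|<\Delta z\qquad(j<n). \tag{11}$$
By (9) and (11),
$$\big|\Delta(\alpha|y|^2)\big|\le\Big(\sum_{j<n}2\alpha(K_j-1)a_j+8\alpha K_n^2\Big)\Delta z\le\Delta z. \tag{12}$$

*Step 2: monotone functions.* For integers $2-n\le l\le n-1$ put
$$f_0=z-\alpha|y|^2,\qquad f_1=-z,$$
$$f_l=2^{-j}\big(\xi_j+(-1)^lz\big)\quad\text{if } l\equiv j+1 \pmod n,\ \ 1\le j\le n-2 .$$
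Put $f_l=0$ for all other integers $l$. By (11) and (12), along the list of states $f_l$ is non-decreasing for even $l$ and non-increasing for odd $l$. Each $j$ occurs twice, so the total variations of all the $f_l$ add up to at most $2+2\sum_{j\ge1}2^{1-j}=6$.

By (11), $\tau=z+\xi_{n-1}$ is strictly increasing, starts at 0 and stays below 2. For $b\in\mathbb Z$, call the set of points $3b+\tau(i)$ *block $b$*. For $\pi\in\{0,1\}$, let $\Psi_\pi:\mathbb R\to\mathbb R$ interpolate linearly the values
$$\Psi_\pi(3b+\tau(i))=f_{\pi-2b}(i)+\text{const}_{\pi,b}.$$
Choose the constants so that $\Psi_\pi$ is constant on the gaps between consecutive blocks, with two exceptions:

- $\Psi_0$ rises by 24 on the gap before block 0;
- $\Psi_1$ falls by 24 on the gap after block 0.

Then $\Psi_0$ is non-decreasing, $\Psi_1$ is non-increasing, and each has total variation at most 30.

Number the repelling points $r=0,\dots,n-1$, and write $r=2b_r+\pi_r$ with $\pi_r\in\{0,1\}$. Put
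$$g_r(t)=\Psi_{\pi_r}(3qt-3b_r),\qquad t(s,i)=\frac{3s+\tau(i)}{3q}\quad(s=0,\dots,q-1).$$
We call the $qQ_0$ points $t(s,i)\in[0,1)$ *sites*. For fixed $s$,
$$g_r(t(s,i))=f_{r-2s}(i)+\text{const}. \tag{13}$$
Here $r-2s$ stays in $[2-n,n-1]$, meets each residue modulo $n$ once, and takes the values 0 and 1.

*Step 3: selecting a site.* Fix $t^*=t(s,i^*)$, and let $y^*=y(i^*)$. For $j<n$ put $\chi_j=2\alpha i_j^*a_j$, so that $0\le\chi_j\le4^{-j-1}$ by (9). For $1\le j\le n-2$, let $r(j)$ be the index with $r(j)-2s\equiv j+1\pmod n$. Define
$$v_{2s}=1,\qquad v_{r(j)}=2^j\chi_j,\qquad\lambda_0=3q\chi_{n-1},$$
$$v_{2s+1}=1+\sum_{j\le n-2}(-1)^{r(j)}\chi_j+\chi_{n-1}-4\alpha K_ny_n^* .$$
By (9),
$$\sum_jv_{r(j)}\le\tfrac14,\qquad\tfrac34\le v_{2s+1}\le\tfrac54,\qquad0\le\lambda_0\le1 .$$

Let $P(t)=\sum_rv_rg_r(t)+\lambda_0t$. Substituting (13), the terms that are multiples of $z$ add up to $4\alpha K_ny_n^*z=2\alpha y_n^*y_n$. Hence
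$$P(t(s,i))=-\alpha|y(i)|^2+2\alpha\langle y^*,y(i)\rangle+\text{const}=P(t^*)-\alpha|y(i)-y^*|^2 .$$
By (10), this is at most $P(t^*)-\alpha$ for $i\ne i^*$.

If $(s+1)/q\le t\le1$, then from $t^*$ to $t$ the function $g_{2s+1}$ falls by at least 24, while $g_{2s}$ rises by at most 6. So
$$P(t)-P(t^*)\le-\tfrac34\cdot24+6+\tfrac14\cdot30+1<-1 .$$
At a site $t=t(s',i)$ with $s'<s$, the function $g_{2s}$ is lower than at $t^*$ by at least 24, while $g_{2s+1}$ is higher by at most 6. So
$$P(t)-P(t^*)\le-24+\tfrac54\cdot6+\tfrac14\cdot30<-1 .$$
The function $P$ is linear between consecutive sites, and between the last site and 1. It follows that $t^*$ maximizes $P$ on $[0,1]$, and that any $t$ with $P(t)>P(t^*)-\alpha/2$ is strictly nearer to $t^*$ than to any other site.

*Step 4: the utility.* Place point $r$ at abscissa $b_r/q-2$ if $r$ is even, and at $b_r/q+5$ if $r$ is odd. Its distance to $t\in[0,1]$ lies in $[1,3]$ or in $[4,6]$, respectively. Let Φ be the continuous function with $\Phi(0)=\frac14$ which, up to additive constants, equals
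$$\Psi_0(3q(\sigma-2))/512\ \ \text{for }\sigma\in[1,3],\qquad\Psi_1(3q(5-\sigma))/512\ \ \text{for }\sigma\in[4,6],$$
and which is locally constant elsewhere. It is non-decreasing and bounded by $\frac14+\frac{60}{512}<\frac38$. The utility of point $r$ at $t$ is $g_r(t)/512+\text{const}$.

For each site put $W=\sum_rv_r\in[1,3]$, $u=v/W$ and $\lambda=\lambda_0/(512W)$. Then $H=P/(512W)+\text{const}$. By Step 3, the sets $I(u,\lambda)$ of the $qQ_0$ sites are pairwise disjoint. The count follows from (8) and $q\ge n/4$. □

**Proposition 4.1.** *Let $m,n\ge1$ and $0<\varepsilon\le2^{-22}$. There exist a plane path $G$ with $m$ edges, measured by their Euclidean lengths, $n$ repelling points with the Euclidean norm, and a continuous utility Φ with the following property. Consider the problems with one facility, two users at adjacent nodes, demands satisfying (1), and arbitrary weights. Suppose that $S\subset G$ contains either*

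*(a) a $2\varepsilon$-optimal location for $\mathrm{EU}-\mathrm{TC}$ in every such problem, or*

*(b) a location attaining $1-\varepsilon$ times the maximum of $\mathrm{EU}/\mathrm{TC}$, or more, in every such problem.*

*Then $|S|\ge2^{-31}mn\,\varepsilon^{-1+2^{-n}}$.*

**Proof.** Take $R$ and Φ from Lemma 4.1 with $\alpha=2^{15}\varepsilon$. Let $G$ be the zigzag path with nodes $(j\bmod2,\ j\eta)$, $j=0,\dots,m$. Its edges have length $\nu=\sqrt{1+\eta^2}$. Write $t(x)$ for the abscissa of $x\in G$. Choose $\eta>0$ so small that $\nu\le5/4$ and
$$\big|\Phi(\|r-x\|_2)-\Phi(|r-t(x)|)\big|<\varepsilon\qquad\forall x\in G,\ r\in R. \tag{14}$$

Fix an edge $e$ and one of the pairs $(u,\lambda)$, and put $\ell(t)=\max H-\lambda t$. At a maximizer $t^*$ of $H$ we have $\ell(t^*)\in[\frac14,\frac38]$, so $\frac15\le\ell\le\frac25$ on $[0,1]$. Give demand $\ell(1)/\nu$ to the endpoint of $e$ with abscissa 0, and demand $\ell(0)/\nu$ to the other endpoint. Then (1) holds.

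Since $d_G(x,x')\ge\nu|t(x)-t(x')|$, we have $\mathrm{TC}(x)\ge\ell(t(x))$, with equality on $e$. If $x$ lies neither on $e$ nor on an adjacent edge, both users are at distance at least ν from $x$, and so $\mathrm{TC}(x)\ge\ell(t(x))+\frac15$.

At the point of $e$ with abscissa $t^*$, (14) gives $\mathrm{EU}-\mathrm{TC}>-\varepsilon$ and $\mathrm{EU}/\mathrm{TC}>1-5\varepsilon$. Let $x\in S$ be the location provided for this problem. In case (a), $\mathrm{EU}(x)-\mathrm{TC}(x)\ge-3\varepsilon$. In case (b), $\frac38\ge\mathrm{EU}(x)\ge(1-6\varepsilon)\mathrm{TC}(x)$, so $\mathrm{TC}(x)\le\frac12$ and the same inequality follows. Using (14) again,
$$\big[\max H-H(t(x))\big]+\big[\mathrm{TC}(x)-\ell(t(x))\big]<4\varepsilon=2^{-13}\alpha .$$
Both brackets are non-negative. Hence $t(x)\in I(u,\lambda)$, and $x$ lies on $e$ or on an adjacent edge.

A point of $S$ can therefore serve only one pair $(u,\lambda)$ and at most four edges. Thus $|S|\ge\frac m4\,2^{-14}n\,\alpha^{-1+2^{-n}}$, which gives the bound. □

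An ε-dominating set satisfies (a). Moreover, $\varepsilon^{2^{-n}}\ge\frac12$ when $n\ge\log_2\log_2(1/\varepsilon)$. Together with Proposition 3.1, this yields:

**Corollary 4.1.** *The bounds (2) hold. In particular, for $0<\varepsilon\le2^{-22}$ and $n\ge\log_2\log_2(1/\varepsilon)$, the order $mn/\varepsilon$ of the construction in [5] is optimal.*

**Remark 4.1.** For no $d\ge1$ can the exponent in Proposition 2.1 be lowered. Otherwise, the proof of Proposition 3.1 with $n=d$ would contradict Proposition 4.1.

## 5. Unbounded demands

The sets of [5] remain valid for arbitrarily large demands. If this is required, no saving in order is possible, even for one repelling point.

**Proposition 5.1.** *Let $m,n\ge1$ and $0<\varepsilon\le1/12$. There exist a star with $m$ unit edges, $n$ repelling points whose gauges are multiples of the Euclidean norm, and a continuous utility with values in $[0,1]$, with the following property. Any set that contains a $2\varepsilon$-optimal single-facility location for $\mathrm{EU}-\mathrm{TC}$, for all weights and all demands, has at least $mn(\lfloor1/(6\varepsilon)\rfloor-1)$ points.*

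**Proof.** Let $\Phi(\sigma)$ be $1+\varepsilon\ln\sigma$ truncated to $[0,1]$, and let $\|\cdot\|_r=\exp(r/\varepsilon)\|\cdot\|_2$ for $r=0,\dots,n-1$. For the moment put all repelling points at the center of the star, and let $t$ denote the distance to the center.

Fix an edge, an index $r$ and an integer $1\le i\le1/(6\varepsilon)-1$. Put $t^*=\exp(-6i-r/\varepsilon)$, $M=\exp(n/\varepsilon)$ and $u_r=1$. Give demand $M$ to the leaf of the chosen edge, and demand $M+\varepsilon/t^*$ to the center.

On the chosen edge,
$$\mathrm{EU}-\mathrm{TC}+M=\Phi(\exp(r/\varepsilon)\,t)-\varepsilon t/t^* .$$
Its value at $t^*$ is $1-6i\varepsilon-\varepsilon\ge5\varepsilon$. Write $\zeta=t/t^*$. The loss with respect to $t^*$ is at least $4\varepsilon-\varepsilon$ if $\zeta\le\exp(-4)$, and at least $\varepsilon(\zeta-1-\ln\zeta)>3\varepsilon$ if $\zeta\ge\exp(2)$. On the other edges, $\mathrm{EU}-\mathrm{TC}+M\le\mathrm{EU}-2Mt\le0$, because EU vanishes for $t\le1/M$.

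Hence every location loses at least $3\varepsilon$, except possibly those on the chosen edge with $-4<\ln\zeta<2$. These intervals are pairwise disjoint as the edge, $r$ and $i$ vary. Finally, move the repelling points to distinct positions, so close to the center that every utility changes by less than $\varepsilon/2$. Each interval still contains all $2\varepsilon$-optimal locations of its problem. □

## 6. Conclusions

We have determined, up to absolute constants, the worst-case size of ε-dominating sets that are independent of demands and population weights. For normalized utilities and demands and admissible aggregating functions, the $O(mn/\varepsilon)$ bound of [5] can be multiplied by $\varepsilon^{2^{-n}}$, and by no factor of smaller order. For each fixed $n$ a power of $1/\varepsilon$ is thus saved, with no convexity or continuity assumption on the utility.

The saving disappears as soon as there are $\log_2\log_2(1/\varepsilon)$ repelling points, and, for general gauges, also when demands are unbounded. We have not tried to optimize the constants, and those obtained here are too crude to predict the size of the greedy sets on particular instances.
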